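# STABILIZATION AND INFINITE HORIZON CONTROL OF A PARABOLIC EQUATION WITH FADING MEMORY: THE SHARP WORST-CASE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear heat equation with a nonlinear, space and time dependent memory is controlled from an arbitrary open subset of a smooth bounded domain. The nonlinearities are globally Lipschitz, and the Lipschitz constant of the memory of age $t$ is bounded by a nonincreasing function $k(t)$. It is proved that an open loop control keeps the distance to any given trajectory below a multiple of $\sum_j\lambda^j(j!)^{-3/2}\,k^{*j}*\chi_{[0,1]}$. The memory may be driven by the Lebesgue measure or, if $k(t)\le Ck(t+1)$, by any translation bounded measure. For the Lebesgue measure and a control region that is not dense, the bound is optimal over the memories dominated by $k$, up to the value of $\lambda$ and a bounded shift in time. In that setting, the undiscounted quadratic regulator problem on $(0,\infty)$ is solvable for all initial states and all memories dominated by a multiple of $k$ if and only if $\int_0^tk=o((\log t)^{3/2})$.

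**Mathematics Subject Classification.** 49J20, 93C20, 93D20, 35K58, 45K05.

**Keywords and phrases:** Fading memory, stabilization to trajectories, infinite horizon optimal control, Carleman estimates.

## 1. Introduction

This paper is concerned with the infinite horizon problem

$$\text{(P)}\qquad \min_{u\in L^2(Q_\omega)}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_{Q_\omega}u^2\,dx\,dt .$$

Here $\kappa>0$, $\Omega\subset\mathbb R^n$ is a smooth bounded domain, $\omega\subset\Omega$ is open, $Q=\Omega\times(0,\infty)$, and $Q_\omega=\omega\times(0,\infty)$. The state $y_u$ solves

$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)+K[y]=g+\chi_\omega u&\text{in }Q,\\ \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}$$

with a memory driven by a real measure $\mu$:

$$K[y](x,t)=\int_{[0,t]}a(x,t,s,y(x,s))\,d\mu(s).\tag{1.2}$$

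Casas and Yong [6] introduced this model and developed its optimal control theory on a bounded time interval. They pointed out that the fading of the memory becomes essential when the horizon is infinite. We determine how much fading is needed, and what decay a control can then produce.

Without memory, and for Lipschitz $f$, the state can be driven exactly onto a given trajectory, where it stays at no further cost. Memory rules this out in general. It stores the past of the state outside $\omega$ and keeps feeding it back, together with the large transients caused by the control itself.

Suppose that $f$ is globally Lipschitz in $y$ and that $a(x,t,s,\cdot)$ has Lipschitz constant at most $k(t-s)$, with $k$ nonincreasing. No sign, smallness or convolution structure is imposed on $a$. Define

$$\Theta_\lambda(t)=\sum_{j=0}^\infty\frac{\lambda^j}{(j!)^{3/2}}\,k_j(t),\qquad k_0=\chi_{[0,1]},\quad k_{j+1}(t)=\int_0^tk(t-s)k_j(s)\,ds.\tag{1.3}$$

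Under assumption (A4) below on $\mu$, which allows atoms, the distance to any trajectory can be kept below $C\Theta_\lambda$ for some $\lambda$ (Theorem 2.1). In other words, the control divides the $j$th iterate of the memory by $(j!)^{3/2}$.

In the worst case it can do no more. If $\mu$ is the Lebesgue measure and $\omega$ is not dense, then for every $k$ the same series, with a smaller $\lambda$, is a lower bound for suitable linear kernels and all controls (Theorem 3.1). Some examples are:

| $k(t)$ | Behavior as $t\to\infty$ |
|---|---|
| $\chi_{[0,h]}(t)$ | $\log\Theta_\lambda\sim-\frac3{2h}\,t\log t$ |
| $e^{-\gamma t}$, $\gamma\ge0$ | $\log(e^{\gamma t}\Theta_\lambda)\sim\frac52(\lambda t)^{2/5}$ |
| $(1+t)^{-p}$, $p>1$ | $\Theta_\lambda\asymp t^{-p}$ |
| $(1+t)^{-p}$, $0<p<1$ | $\log\Theta_\lambda\asymp t^{(2-2p)/(5-2p)}$ |

In the setting of the lower bound, with $g=y_d=0$, it follows that (P) has a solution of finite cost for all initial states and all memories dominated by a multiple of $k$ if and only if

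$$\int_0^tk(s)\,ds=o\big((\log t)^{3/2}\big)\quad\text{as }t\to\infty.\tag{1.4}$$

Thus integrability of the memory is not necessary. The critical fading is $\sqrt{\log t}\,/t$.

For equations without memory, see [1] on stabilization to trajectories and [5] on infinite horizon problems. The failure of null controllability under memory is studied in [7, 12], and for space dependent kernels in [20]. Autonomous equations with special fading memories have been stabilized in [2, 17, 19].

The closest results concern nonautonomous equations. Breiten, Kunisch and Rodrigues [3] stabilize trajectories of FitzHugh–Nagumo systems, which have an exponential memory, under a smallness condition. Kunisch and Rodrigues [15] use sufficiently many actuators suitably placed in the domain. So do Khan, Mahajan and Rodrigues [14], who treat convolution kernels of positive type acting on $\Delta y$ and obtain a rate for the exponential kernel. These works construct feedback laws, whereas our controls are open loop. We know of no earlier result giving the attainable rate for general kernels and a prescribed region $\omega$, or a necessary and sufficient fading condition.

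The upper bound uses a Carleman estimate of Fursikov–Imanuvilov type [11] on the double of $\Omega$, a manifold also used in [4]. We run a Picard iteration in which the Carleman parameter grows at each step, somewhat as the frequency does in [16]. The exponent $3/2$ is the one behind the control cost $\exp(C\|V\|_\infty^{2/3})$ for a potential $V$ [10]. That cost was shown to be optimal for systems in [8], using Meshkov's example [18]. Our lower bound also patches exponential solutions, as do [18] and Section 13.6 of [13]. It selects monomials in the manner of Erdős and Kővári [9].

Section 2 contains the upper bound and a local version for superlinear $f$. The lower bound is proved in Section 3. Section 4 deals with (P) and justifies the table, and Section 5 discusses the limits of the results.

## 2. Stabilization of the parabolic equation with memory

We write $\|\cdot\|$ for the $L^2$ norm in space. Functions of time are extended by zero to $t<0$. Our assumptions are the following.

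**(A1)** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded connected open set with $C^\infty$ boundary, and $\omega\subset\Omega$ is open and nonempty.

**(A2)** $f:Q\times\mathbb R\to\mathbb R$ is a Borel function with $f(x,t,0)=0$, Lipschitz in $y$ with a constant $\Lambda_f$ independent of $(x,t)$.

**(A3)** $k:[0,\infty)\to[0,\infty)$ is nonincreasing and continuous at $0$, with $k(0)>0$. The function $a$ is Borel, $a(x,t,s,0)=0$, and

$$|a(x,t,s,y_1)-a(x,t,s,y_2)|\le k(t-s)|y_1-y_2|\qquad\text{for }0\le s\le t.$$

**(A4)** $\mu$ is a real Radon measure on $[0,\infty)$, and one of two conditions holds:

- (a) $|\mu|\le\Lambda_\mu\,dt$ for some $\Lambda_\mu>0$;
- (b) $|\mu|([t,t+1])\le C_\mu$ and $k(t)\le C_kk(t+1)$ for all $t\ge0$, with positive constants. In this case we set $\Lambda_\mu=3C_\mu C_k$.

Put $N[y]=f(\cdot,\cdot,y)+K[y]$. For every bounded weight $\varrho=\varrho(x)$, Minkowski's inequality gives

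$$\|\varrho(N[y+z]-N[y])(t)\|\le\Lambda_f\|\varrho z(t)\|+\int_{[0,t]}k(t-s)\|\varrho z(s)\|\,d|\mu|(s).\tag{2.1}$$

We always take $y_0\in L^2(\Omega)$, and $g,u$ square integrable on bounded time intervals. By (2.1), Duhamel's formula and the contraction principle, (1.1) has a unique solution in $C([0,\infty);L^2(\Omega))\cap L^2_{loc}([0,\infty);H^1(\Omega))$.

**Theorem 2.1.** *Assume (A1)–(A4). There are $\lambda^*>0$, depending only on $\Omega$ and $\omega$, and $C>0$, depending also on $\Lambda_f$, $\Lambda_\mu$ and $k(0)$, with the following property. Let $\hat y$ solve (1.1) with data $(\hat y_0,\hat g,\hat u)$, and suppose that*

$$\|y_0-\hat y_0\|\le\rho,\qquad\|g(t)-\hat g(t)\|\le\rho\,k(t)\quad\text{for a.e. }t>0.$$

*Then there is a control $u$ such that, with $\lambda=\lambda^*\Lambda_\mu$,*

$$\|y_u(t)-\hat y(t)\|+\|u(t)-\hat u(t)\|\le C\rho\,\Theta_\lambda(t)\qquad\forall t\ge0.\tag{2.2}$$

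Three lemmas prepare the proof. The first compares $\mu$ with the Lebesgue measure.

**Lemma 2.2.** *Let $I\subset[0,\infty)$ be a compact interval with length in $[\frac13,1]$, let $\sigma$ be a nonnegative Radon measure on $[0,\infty)$, and set $F=\sigma*\chi_I$. Then*

$$\int_{[0,t]}k(t-s)F(s)\,d|\mu|(s)\le\Lambda_\mu\big(k(0)F(t)+(k*F)(t)\big).$$

*Proof.* By Tonelli's theorem it suffices to consider $F=\chi_{[\alpha,\beta]}$. Case (a) is obvious. In case (b), the integral vanishes for $t<\alpha$ and is at most $C_\mu k(0)$ for $t\in[\alpha,\beta]$. For $t>\beta$ it is at most $C_\mu k(t-\beta)\le C_\mu C_kk(t-\alpha)\le3C_\mu C_k(k*F)(t)$. ∎

Since $\mu$ may have atoms, we need Carleman bounds that are pointwise in time and lose no power of the large parameter. These are easier to obtain on a manifold without boundary.

Let $\mathcal M$ consist of two copies of $\bar\Omega$ glued along $\partial\Omega$, with the smooth structure given by boundary normal coordinates. The Euclidean metrics of the two copies define a Lipschitz metric on $\mathcal M$, whose Laplacian has domain $H^2(\mathcal M)$; see [4]. We identify $\Omega$ with the first copy and denote by $\iota$ the isometry that exchanges the copies.

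Fix balls $\omega_0\Subset\omega_1\Subset\omega$. Choose $\eta\in C^\infty(\mathcal M)$ without critical points outside $\omega_0$, for instance a Morse function whose critical points have been moved into $\omega_0$ by a diffeomorphism. For $\psi=e^{\beta\eta}$ and $\tau\ge1$, write

$$P=e^{-\tau\psi}(\partial_t-\Delta)e^{\tau\psi}=S+A,\qquad P^*=S-A,$$

$$S=-\Delta-\tau^2|\nabla\psi|^2,\qquad A=\partial_t-2\tau\nabla\psi\cdot\nabla-\tau\Delta\psi .$$

Let $\mathcal H=H^1(\mathbb R;L^2(\mathcal M))\cap L^2(\mathbb R;H^2(\mathcal M))$. We denote by $(\cdot,\cdot)$ and $\|\cdot\|_2$ the scalar product and norm of $L^2(\mathcal M\times\mathbb R)$.

**Lemma 2.3.** *There are $\beta$ and $C$ such that, for all large $\tau$ and all $v\in\mathcal H$,*

$$\tau^{3/2}\|v\|_2\le C\big(\|P^*v\|_2+\tau^{3/2}\|\chi_{\omega_1}v\|_2\big),\tag{2.3}$$

$$\sup_t\big(\tau^{3/4}\|v(t)\|+\tau^{-1/2}\|\nabla v(t)\|\big)\le C\big(\|Pv\|_2+\tau^{3/2}\|v\|_2\big).\tag{2.4}$$

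*Proof.* Set $E_\pm=|\nabla v|^2\pm\tau^2|\nabla\psi|^2v^2$. We have $(Sv,\partial_tv)=0$. Integration by parts, which only requires the field $\nabla\psi$ to be Lipschitz, gives

$$-(Sv,Av)=\tau\iint\Big[2\nabla^2\psi(\nabla v,\nabla v)+2\tau^2\nabla^2\psi(\nabla\psi,\nabla\psi)v^2-E_-\Delta\psi\Big]+\tau(Sv,v\Delta\psi).\tag{2.5}$$

Here $\nabla^2\psi=\psi(\beta^2d\eta\otimes d\eta+\beta\nabla^2\eta)$, and $\nabla^2\eta$ is bounded. With the Lipschitz function $q=\beta^2\psi|\nabla\eta|^2$, the bracket is therefore at least

$$q(E_+-E_-)-qE_--C'\beta\psi E_+=(q-C'\beta\psi)E_+-2qE_-,$$

where $C'$ does not depend on $\beta$. Fix $\beta$ so that $q-C'\beta\psi\ge1$ outside $\omega_0$. Since $\iint qE_-=(Sv,qv)-\iint v\nabla q\cdot\nabla v$, we obtain

$$\begin{aligned}c\big(\tau^3\|v\|_2^2+\tau\|\nabla v\|_2^2\big)\le{}&-(Sv,Av)+C\tau\|v\|_2\big(\|Sv\|_2+\|\nabla v\|_2\big)\\&+C\tau^3\|\chi_{\omega_0}v\|_2^2+C\tau\|\chi_{\omega_0}\nabla v\|_2^2 .\end{aligned}$$

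Testing $Sv$ with $v$ times the square of a cutoff function gives

$$\|\chi_{\omega_0}\nabla v\|_2^2\le C\|Sv\|_2\|v\|_2+C\tau^2\|\chi_{\omega_1}v\|_2^2 .$$

Moreover, $-2(Sv,Av)\le\|P^*v\|_2^2-\|Sv\|_2^2$. Young's inequality now yields (2.3) for large $\tau$.

Next let $X=\|Pv\|_2+\tau^{3/2}\|v\|_2$. From (2.5) and $\|\nabla v\|_2^2\le\|Sv\|_2\|v\|_2+C\tau^2\|v\|_2^2$ we get

$$|(Sv,Av)|\le C\tau\|Sv\|_2\|v\|_2+C\tau^3\|v\|_2^2 .$$

Expanding $\|Pv\|_2^2$, we find $\|Sv\|_2+\|Av\|_2\le CX$. It follows that $\|\nabla v\|_2\le C\tau^{-1/2}X$ and $\|\Delta v\|_2+\|\partial_tv\|_2\le C\tau^{1/2}X$. Since $A-\partial_t$ is skew-symmetric in $L^2(\mathcal M)$,

$$\|v(t)\|^2\le2\|Av\|_2\|v\|_2\le C\tau^{-3/2}X^2 .$$

Finally, $\|\nabla v(t)\|^2\le2\|\Delta v\|_2\|\partial_tv\|_2\le C\tau X^2$. ∎

On $\Omega$ we set $\Psi=\max\{\psi,\psi\circ\iota\}$ and $|z|_\tau=\|e^{-\tau\Psi}z\|$. Because $\Psi>0$, these norms decrease as $\tau$ increases. The next lemma inverts the controlled heat operator approximately, with gain $\tau^{-3/2}$ and almost locally in time.

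**Lemma 2.4.** *There are $\tau_0$ and $C_0\ge\max\Psi$, depending only on $\Omega$ and $\omega$, with the following property. For $\tau\ge\tau_0$ and $g\in L^\infty_{loc}(\mathbb R;L^2(\Omega))$ there exist $z\in C(\mathbb R;L^2(\Omega))$, $v$ and $e$ such that*

$$\partial_tz-\Delta z=g+\chi_\omega v+e\ \text{ in }\Omega\times\mathbb R,\qquad\partial_\nu z=0,$$

*and, for every $t$,*

$$|z(t)|_\tau+|e(t)|_\tau\le C_0\tau^{-3/2}g^\sharp(t),\qquad\|v(t)\|\le \exp(C_0\tau)\,g^\sharp(t),$$

*where $g^\sharp(t)=\operatorname{ess\,sup}\{|g(r)|_\tau:|r-t|\le\tau^{-5/4}\}$.*

*Proof.* We first lift $g$ to a function $h$ on $\mathcal M\times\mathbb R$. For $x\in\Omega$, put $(h(x,t),h(\iota x,t))=(g(x,t),0)$ if $\psi(x)\ge\psi(\iota x)$, and $(0,g(x,t))$ otherwise. Then $\|e^{-\tau\psi}h(t)\|=|g(t)|_\tau$. For $i\in\mathbb Z$, let

$$t_i=i\tau^{-3/2},\qquad h_i=h\chi_{[t_i,t_{i+1})},\qquad m_i=\operatorname*{ess\,sup}_{[t_i,t_{i+1})}|g|_\tau .$$

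Let $\gamma=\varepsilon\tau^{3/2}$ and $p(t)=-\gamma\operatorname{sign}(t-t_i)$. For a small fixed $\varepsilon$, (2.3) remains true with $P^*+p$ in place of $P^*$. The function $G=e^{-\tau\psi+\gamma|t-t_i|}h_i$ satisfies $\|G\|_2\le C\tau^{-3/4}m_i$. By the Hahn–Banach theorem there are $Y,U\in L^2(\mathcal M\times\mathbb R)$ with

$$(Y,(P^*+p)\phi)=(G+\chi_{\omega_1}U,\phi)\quad\forall\phi\in\mathcal H,\qquad\tau^{3/2}\|Y\|_2+\|U\|_2\le C\|G\|_2 .$$

Thus $(\partial_t-\Delta+1)(e^{\tau\psi}Y)\in L^2$ in the sense of transposition. The operators $\pm\partial_t-\Delta+1$ are isomorphisms from $\mathcal H$ onto $L^2$, so $Y\in\mathcal H$. The equation gives $\|PY\|_2\le C\|G\|_2$.

Put $Z_i=e^{\tau\psi-\gamma|t-t_i|}Y$. Then $(\partial_t-\Delta)Z_i=h_i$ outside $\omega_1\times\mathbb R$, and (2.4) gives

$$\|e^{-\tau\psi}Z_i(t)\|\le C\tau^{-3/2}m_ie^{-\gamma|t-t_i|},\qquad\|Z_i(t)\|_{H^1(\mathcal M)}\le e^{C\tau}m_ie^{-\gamma|t-t_i|}.\tag{2.6}$$

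Set $\delta=\tau^{-5/4}$, with $\tau$ so large that $\tau^{-3/2}\le\delta/4$. Take smooth functions $0\le\zeta_i(t)\le1$, equal to $1$ for $|t-t_i|\le\delta/4$ and to $0$ for $|t-t_i|\ge\delta/2$, with $|\zeta_i'|\le C/\delta$. Take $\vartheta\in C_c^\infty(\omega)$ equal to $1$ on $\omega_1$, and define

$$Z=(1-\vartheta)\sum_i\zeta_iZ_i,\qquad E=(1-\vartheta)\sum_i\zeta_i'Z_i,$$

$$v=-\vartheta h+\sum_i\zeta_i\big(2\nabla\vartheta\cdot\nabla Z_i+Z_i\Delta\vartheta\big).$$

Then $(\partial_t-\Delta)Z=h+v+E$, and $v$ is supported in $\omega\times\mathbb R$.

At time $t$, only indices with $m_i\le g^\sharp(t)$ contribute to these sums. Furthermore,

$$\sum_ie^{-\gamma|t-t_i|/2}\le C,\qquad|\zeta_i'(t)|e^{-\gamma|t-t_i|/2}\le C\tau^{5/4}e^{-\varepsilon\tau^{1/4}/8}\le C .$$

Hence (2.6) gives $\|e^{-\tau\psi}Z(t)\|+\|e^{-\tau\psi}E(t)\|\le C\tau^{-3/2}g^\sharp(t)$. It also gives the bound on $v$, after a change on a null set of times. The functions $z=(Z+Z\circ\iota)|_\Omega$ and $e=(E+E\circ\iota)|_\Omega$ have the required properties. The Neumann condition holds because $Z+Z\circ\iota$ is even under $\iota$. ∎

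*Proof of Theorem 2.1.* Set $\mathcal N[w]=N[\hat y+w]-N[\hat y]$ and $h=g-\hat g$. Fix $\tau_*\ge\tau_0$ such that $C_0\tau_*^{-3/2}\le1$ and the numbers $\tau_j=j\tau_*$ satisfy $\sum_{j\ge1}\tau_j^{-5/4}\le\frac14$. Define

$$I_0=[\tfrac13,\tfrac23],\qquad I_j=I_{j-1}+[-\tau_j^{-5/4},\tau_j^{-5/4}]\subset[\tfrac1{12},\tfrac{11}{12}],$$

$$\sigma=\Lambda\delta_0+\Lambda_\mu k(t)\,dt,\qquad\Lambda=1+\Lambda_f+\Lambda_\mu k(0),$$

where $\delta_0$ is the Dirac mass at $0$. We construct functions $w^j$, $j\ge0$, satisfying the Neumann condition, $w^j(0)=y_0-\hat y_0$, and

$$\partial_tw^j-\Delta w^j+\mathcal N[w^j]=h+\chi_\omega(v^1+\dots+v^j)-g^{j+1},\tag{2.7}$$

with residuals such that

$$|g^{j+1}(t)|_{\tau_{j+1}}\le\frac{C\rho}{(j!)^{3/2}}\,(\sigma^{*(j+1)}*\chi_{I_j})(t)\quad\text{a.e.}\tag{2.8}$$

The constant $C$ in (2.8) will not depend on $j$.

*The first step.* Let $w$ solve $\partial_tw-\Delta w+\mathcal N[w]=h$ with the above initial and boundary conditions. Gronwall's inequality gives $\|w(t)\|\le C\rho$ on $[0,1]$. Put $w^0=\zeta w$, where $\zeta(t)$ is smooth, equals $1$ on $[0,\frac13]$, and vanishes on $[\frac23,\infty)$. Define $g^1$ by (2.7).

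Then $g^1=0$ for $t<\frac13$, and $\|g^1(t)\|\le C\rho$ on $I_0$. For $t>\frac23$, (2.1), Lemma 2.2 and the monotonicity of $k$ give

$$\|g^1(t)\|\le\rho k(t)+C\rho\,(k*\chi_{[0,2/3]})(t)\le C\rho\,(k*\chi_{I_0})(t).$$

This proves (2.8) for $j=0$, and we now fix its constant.

*The induction.* Let $j\ge1$, and suppose that $w^{j-1}$ and $g^j$ are known. Apply Lemma 2.4 to $g^j$ with $\tau=\tau_j$, obtaining $z^j,v^j,e^j$. Put $F_j=\sigma^{*j}*\chi_{I_j}$. If $|r-t|\le\tau_j^{-5/4}$, then $(\sigma^{*j}*\chi_{I_{j-1}})(r)\le F_j(t)$. Since $C_0\tau_j^{-3/2}\le j^{-3/2}$, we have for every $t$

$$|z^j(t)|_{\tau_j}+|e^j(t)|_{\tau_j}\le\frac{C\rho}{(j!)^{3/2}}F_j(t),\qquad\|v^j(t)\|\le\frac{C\rho\exp(C_0\tau_j)}{((j-1)!)^{3/2}}F_j(t).\tag{2.9}$$

In particular, $z^j(t)=0$ for $t<\frac1{12}$. Equation (2.7) holds with

$$w^j=w^{j-1}+z^j,\qquad g^{j+1}=\mathcal N[w^{j-1}]-\mathcal N[w^j]-e^j .$$

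By (2.1) with $\varrho=e^{-\tau_j\Psi}$, (2.9) and Lemma 2.2,

$$|g^{j+1}|_{\tau_{j+1}}\le|g^{j+1}|_{\tau_j}\le\frac{C\rho}{(j!)^{3/2}}\big(\Lambda F_j+\Lambda_\mu k*F_j\big)=\frac{C\rho}{(j!)^{3/2}}\,\sigma*F_j .$$

This is (2.8).

*Convergence.* Set $\lambda^*=3\exp(C_0\tau_*)$. We have $\|\cdot\|\le\exp(C_0\tau_j)|\cdot|_{\tau_j}$, $j^{3/2}\le3^j$, and $\chi_{I_j}\le k_0$. Thus each of $\|z^j(t)\|$, $\|v^j(t)\|$ and $\|g^j(t)\|$ is bounded by

$$C\rho\,\frac{(\lambda^*)^j}{(j!)^{3/2}}\sum_{i=0}^j\binom ji\Lambda^{j-i}\Lambda_\mu^ik_i(t)\le C\rho\sum_{i=0}^j\frac{(\lambda^*\Lambda)^{j-i}}{((j-i)!)^{3/2}}\,\frac{\lambda^ik_i(t)}{(i!)^{3/2}},$$

where we used $\binom ji\le\binom ji^{3/2}$. The sum over $j$ is at most a constant times $\rho\,\Theta_\lambda(t)$. It converges locally uniformly, because $k_i(t)\le(k(0)t)^i$.

Therefore, for every $T$, the $w^j$ converge in $C([0,T];L^2(\Omega))$, the series $\sum v^j$ converges in $L^\infty(0,T;L^2(\omega))$, and $g^j\to0$ in $L^\infty(0,T;L^2(\Omega))$. We pass to the limit in Duhamel's formula for (2.7). The control $u=\hat u+\sum v^j$ has the state $y_u=\hat y+w^0+\sum z^j$. Since $\|w^0\|\le C\rho k_0$, (2.2) follows. ∎

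The superlinear reactions allowed in [6] are covered locally.

**Corollary 2.5.** *Let $n\le3$, and assume (A1), (A3), (A4) and (1.4). In (A2), require the Lipschitz condition only on bounded sets of $y$. Let $\hat y$ be a bounded solution of (1.1) with data $(\hat y_0,\hat g,\hat u)$. If $\rho$ is small enough, $\|y_0-\hat y_0\|_{L^\infty(\Omega)}\le\rho$ and $\|g(t)-\hat g(t)\|\le\rho k(t)$, then some control has a bounded state satisfying (2.2). The constant $C$ now depends also on $f$ and $\|\hat y\|_{L^\infty(Q)}$.*

*Proof.* Truncate the last argument of $f$ at $\pm(\|\hat y\|_{L^\infty(Q)}+1)$ and apply Theorem 2.1. Let $w=y_u-\hat y$. By (2.1), (2.2) and Lemma 2.2 with $F=k_j$,

$$\|(\partial_t-\Delta+1)w(t)\|\le C\rho\big(1+\Theta_{3\lambda}(t)\big).$$

Under (1.4), $\Theta_{3\lambda}$ is bounded; see (4.1) below. The norm of $e^{t(\Delta-1)}$ from $L^2$ to $L^\infty$ is at most $C(1+t^{-n/4})e^{-t}$, which is integrable. Hence $\|w\|_{L^\infty(Q)}\le C\rho$, and the truncation is inactive for small $\rho$. ∎

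**Remark 2.6.** Consider the FitzHugh–Nagumo system

$$\partial_ty-\Delta y+f(y)+c_1v=g+\chi_\omega u,\qquad\partial_tv+\gamma v=c_2y,$$

with $f$ cubic, $\gamma>0$ and $n\le3$. Eliminating $v$ gives (1.1) with $k(t)=Ce^{-\gamma t}$, and a change in $v(0)$ changes the source by $O(k(t))$. By Corollary 2.5, every trajectory with bounded first component is locally stabilizable in open loop from any $\omega$, at the rate $\exp(-\gamma t+Ct^{2/5})$. No condition on $c_1$ or $c_2$ is needed.

## 3. Optimality of the rate

In this section we assume (A1), take $k$ as in (A3), and suppose that $\omega$ is not dense in $\Omega$. Fix a ball $B=B(x_0,R)$ with $\bar B\subset\Omega\setminus\bar\omega$. We consider the linear equation

$$\partial_ty-\Delta y+\int_0^tb(x,t,s)y(x,s)\,ds=\chi_\omega u,\qquad\partial_\nu y=0,\qquad y(0)=1.\tag{3.1}$$

A kernel $b$ is called *admissible* if it is Borel, continuous in $s$, and $|b(x,t,s)|\le k(t-s)$ for $s\le t$. Such kernels also satisfy the assumptions on the memory in [6].

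**Theorem 3.1.** *There is $\lambda_*>0$, depending only on $n$ and $R$, such that the following statements hold.*

*(i) There is $c>0$, depending only on $n$, $R$ and $k$, such that for each $T\ge2$ some admissible kernel satisfies*

$$\int_{T-2}^{T+1}\|y_u(t)\|\,dt\ge c\,\Theta_{\lambda_*}(T)\qquad\text{for every control }u.$$

*(ii) Suppose that $k>0$ everywhere. Let $w:[0,\infty)\to(0,\infty)$ be such that $\log w$ is Lipschitz and $\limsup_{t\to\infty}\Theta_{\lambda_*}(t)/w(t)=\infty$. Then there is a single admissible kernel such that*

$$\limsup_{T\to\infty}\frac1{w(T)}\int_{T-2}^{T+1}\|y_u(t)\|\,dt=\infty\qquad\text{for every control }u.$$

We will test (3.1) with functions supported in $\bar B$, which do not see the control. The following lemma supplies their building blocks. We write $\mathcal L=\partial_t+\Delta$ and $d(x)=(1-|x-x_0|^2/R^2)_+$.

**Lemma 3.2.** *There is $C_1=C_1(n,R)$ with the following property. Let $j\ge1$, $\delta>0$, $\theta_0,\dots,\theta_j\ge0$, and $W=\max_{0\le i\le j}\theta_id^{2i+4}$. Then there is a real function $\Phi$, of class $C^2$ in $x$ and $C^1$ in $t$, with compact support in $\bar B\times(0,\delta)$, such that for $x\in B$*

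$$|\mathcal L\Phi(x,t)|\le C_1(j^{3/2}+\delta^{-1})\frac{W(x)}{d(x)^2},\qquad\int_0^\delta|\Phi(x,t)|\,dt\ge\delta\,W(x).\tag{3.2}$$

*Proof.* We may assume that $W\not\equiv0$.

*Step 1: selection of monomials.* Let $F(\xi)$, $\xi\in\mathbb R$, be the maximum of the affine functions $\log\theta_i+(2i+4)\xi$ with $\theta_i>0$. Among those that touch $F$, choose a minimal family $\ell_1,\ell_2,\dots$ such that the intervals $U_p=\{\ell_p\ge F-2\}$ cover $\mathbb R$. Order it by increasing slopes $\alpha_p\in[4,6j]$. Choose points $\xi_p$ with $\ell_p(\xi_p)=F(\xi_p)$; they are nondecreasing in $p$. We claim that

$$\ell_{p+1}\le\ell_p\quad\text{and}\quad\ell_{p+2}\le\ell_p-2\qquad\text{on }(-\infty,\xi_p].\tag{3.3}$$

By the order of the slopes, it is enough to check this at $\xi_p$. There the first inequality is clear. If the second failed, then $\xi_p\in U_{p+2}$, and hence $[\xi_p,\xi_{p+2}]\subset U_{p+2}$. Also, $\ell_{p+1}\le\ell_p$ to the left of $\xi_p$, and $\ell_{p+1}\le\ell_{p+2}$ to the right of $\xi_{p+2}$. Thus $U_{p+1}\subset U_p\cup U_{p+2}$, contrary to minimality. The symmetric inequalities, with $p-1$ and $p-2$, hold on $[\xi_p,\infty)$.

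Put $W_p=\exp\ell_p(\log d)$ and fix $x\in B$. By these inequalities, the largest of the numbers $W_p(x)$ is attained at an index $p$ with $\xi_{p-1}\le\log d(x)\le\xi_{p+1}$, missing endpoints being infinite. For this index they give

$$W_p(x)\ge e^{-2}W(x),\qquad\sum_{r\ne0}W_{p+3r}(x)\le\frac{2W_p(x)}{e^2-1}\le\frac{W_p(x)}3,\qquad\sum_{p'}W_{p'}(x)\le6W(x).\tag{3.4}$$

*Step 2: wave packets.* Take $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. For integers $m\ge0$, set

$$\phi_m=\phi(\sqrt j\log d+m),\qquad d_m=e^{-m/\sqrt j}.$$

We have $|\nabla\log d|^2=q(d)$, where $q(d)=4(1-d)/(R^2d^2)$, and $|\Delta\log d|\le Cd^{-2}$. On the support of $\phi_m$,

$$|q(d)-q(d_m)|\le Cj^{-1/2}d^{-2},\qquad|\nabla\phi_m|\le Cj^{1/2}d^{-1},\qquad|\Delta\phi_m|\le Cjd^{-2}.$$

Define

$$V_{p,m}=W_p\exp\big(\mathrm i\alpha_p\log d-2\mathrm i\alpha_p^2q(d_m)t\big).$$

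This function is a constant multiple of $d^{z}e^{-z^2q(d_m)t}$ with $z=(1+\mathrm i)\alpha_p$. Therefore

$$\mathcal LV_{p,m}=\big[z^2(q(d)-q(d_m))+z\Delta\log d\big]V_{p,m}.$$

Since $|z|\le9j$ and $|\nabla V_{p,m}|\le Cjd^{-1}W_p$, we obtain

$$|\mathcal L(\phi_mV_{p,m})|\le Cj^{3/2}d^{-2}W_p.\tag{3.5}$$

*Step 3: assembling the packets.* Divide the pairs $(p,m)$ into six classes according to $p$ modulo $3$ and $m$ modulo $2$. Let $V^1,\dots,V^6$ be the corresponding sums of the functions $\phi_mV_{p,m}$. Fix nonnegative $\eta_1,\dots,\eta_6\in C_c^\infty(0,1)$ with disjoint supports and integral $1$. Put $N_0=3\max_r\|\eta_r'\|_{L^1}$ and

$$\Phi=12e^2\operatorname{Re}\Big(e^{-\mathrm iN_0t/\delta}\sum_{r=1}^6\eta_r(t/\delta)V^r\Big).$$

At most two of the $\phi_m$ are active at any point. The function $\Phi$ and its derivatives $\partial_t\Phi$, $\nabla\Phi$, $\nabla^2\Phi$ are $O(d^2)$ near $\partial B$, so the extension by zero has the stated regularity. The first inequality in (3.2) follows from (3.4) and (3.5).

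Fix $x\in B$. Take $p$ as in (3.4) and $m$ with $\phi_m(x)=1$, and let $r$ be their class. Every other $\phi_{m'}$ with $m'\equiv m$ modulo $2$ vanishes at $x$. Hence, for some phase $\alpha$ and some frequency $\varpi\ge N_0/\delta$,

$$|\Phi(x,t)|\ge12e^2W_p(x)\,\eta_r(t/\delta)\Big(\cos^2(\alpha-\varpi t)-\frac13\Big).$$

One integration by parts gives

$$\int_0^\delta\eta_r(t/\delta)\Big(\cos^2(\alpha-\varpi t)-\frac13\Big)dt\ge\frac\delta6-\frac{\|\eta_r'\|_{L^1}}{4\varpi}\ge\frac\delta{12}.$$

This proves the second inequality in (3.2). ∎

*Proof of Theorem 3.1.* Fix $\varepsilon\in(0,\frac18]$ with $k(2\varepsilon)\ge k(0)/2$. Let $T\ge2$, $j\ge1$ and $t_0\ge\varepsilon$. Set

$$\delta=\varepsilon/j,\qquad M=C_1(j^{3/2}+\delta^{-1})+2k(0),\qquad I_l=t_0+[l\delta,(l+1)\delta)\quad(l\ge0).$$

We call $l$ *terminal* if $T-\frac54\le l\delta\le T+\frac14$, and *early* if $l\delta<T-\frac54$.

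*Step 1: discrete iterates of the memory.* For $r\ge1$ let $\beta_r=\delta k((r+1)\delta)$. Put $\theta_{0,l}=1$ if $l$ is terminal and $\theta_{0,l}=0$ otherwise, and define

$$\theta_{i+1,l}=\frac1M\sum_{r\ge1}\beta_r\theta_{i,l+r},\qquad W_l=\max_{0\le i\le j}\theta_{i,l}d^{2i+4}.$$

Then $W_l=0$ beyond the terminal indices. For terminal $l$ we have $\theta_{i,l}\le1$ by induction, because the $\beta_r$ that occur add up to at most $\frac32k(0)\le M$. For early $l$ we have $\theta_{0,l}=0$, and therefore

$$Md^{-2}W_l\le\sum_{r\ge1}\beta_rW_{l+r}\quad\text{in }B.\tag{3.6}$$

For $s\ge0$ let $r(s)=\max\{1,\lfloor s/\delta\rfloor-1\}$. Then $|r(s)\delta-s|\le2\delta$. The integral of $k$ over $\{s:r(s)=r\}$ is at most $\beta_r$ if $r\ge2$, and at most $3\delta k(0)\le6\beta_1$ if $r=1$.

Now $k_j(T)$ is the integral of $k(s_1)\cdots k(s_j)$ over $\{T-1\le s_1+\dots+s_j\le T\}$. On this set the index $r(s_1)+\dots+r(s_j)$ is terminal, since $2j\delta\le\frac14$. Consequently,

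$$\theta_{j,0}\ge(6M)^{-j}k_j(T).\tag{3.7}$$

*Step 2: the test function.* On each $I_l$, let $\varphi$ be the time translate of the function that Lemma 3.2 associates with $W_l$. For $0\le t<t_0$, let

$$\varphi(x,t)=c_1j^{-3}k(t_0+\varepsilon)\,\theta_{j,0}\,\zeta(t)\,d(x)^{2j+6},$$

where $\zeta\in C_c^\infty([0,\varepsilon))$ is fixed and $\zeta(0)=1$. Define

$$\tilde k(t,s)=\begin{cases}k((r+1)\delta)&\text{if }s\in I_l,\ l\text{ early},\ t\in I_{l+r},\ r\ge1,\\ k(t_0+\varepsilon)&\text{if }s\in[0,\varepsilon),\ t\in I_0,\\ 0&\text{otherwise.}\end{cases}$$

By monotonicity, $\tilde k(t,s)\le k(t-s)$. We claim that, for $s$ outside the terminal intervals,

$$|\mathcal L\varphi(x,s)|\le D(x,s):=\int_s^\infty\tilde k(t,s)|\varphi(x,t)|\,dt.\tag{3.8}$$

On the early intervals this follows from (3.2) and (3.6). For $s<\varepsilon$, (3.2) gives $D\ge\varepsilon j^{-1}k(t_0+\varepsilon)\theta_{j,0}d^{2j+4}$, while $|\mathcal L(\zeta d^{2j+6})|\le Cj^2d^{2j+4}$. So (3.8) holds there if $c_1=c_1(n,R,\varepsilon)$ is small. For the remaining values of $s$, the left side of (3.8) vanishes.

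On the terminal intervals, which lie in $t_0+[T-\frac32,T+\frac12]$, we have $|\mathcal L\varphi|\le M$.

*Step 3: the kernel.* Define

$$b(x,t,s)=\tilde k(t,s)\operatorname{sign}\varphi(x,t)\,\frac{\mathcal L\varphi(x,s)}{D(x,s)},$$

with $b=0$ where $D=0$. By (3.8), $|b|\le k(t-s)$. As a function of $s$ in $[0,\varepsilon)$ or in one of the $I_l$, $b$ is a constant multiple of $\mathcal L\varphi(x,s)$. The latter vanishes near every positive endpoint of these intervals. Hence $b$ is continuous in $s$, and it is admissible. It vanishes unless $t_0\le t\le t_0+T+\frac12$.

By construction, $\int_s^\infty b(x,t,s)\varphi(x,t)\,dt$ equals $\mathcal L\varphi(x,s)$ outside the terminal intervals and vanishes on them. Since $\varphi=0$ on $Q_\omega$, testing (3.1) with $\varphi$ gives, for every control,

$$\int_B\varphi(x,0)\,dx=-\sum_{l\text{ terminal}}\int_{I_l}\int_By_u\,\mathcal L\varphi\,dx\,dt.\tag{3.9}$$

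Using $\int_Bd^{2j+6}\ge cj^{-n/2}$ and (3.7), we deduce

$$\int_{t_0+T-3/2}^{t_0+T+1/2}\|y_u\|\,dt\ge c\,k(t_0+\varepsilon)\,j^{-3-n/2}M^{-1}(6M)^{-j}k_j(T).$$

For all $j$ beyond a threshold depending on $n$, $R$ and $k$, we have $M\le2C_1j^{3/2}$. Also $j^j\le e^jj!$. With $\lambda_*=(48e^{3/2}C_1)^{-1}$, it follows that

$$j^{-3-n/2}M^{-1}(6M)^{-j}\ge c\,(2\lambda_*)^j(j!)^{-3/2}\qquad\forall j\ge1.$$

Since $k_0(T)=0$, we have $\Theta_{\lambda_*}(T)\le\max_{j\ge1}(2\lambda_*)^j(j!)^{-3/2}k_j(T)$. Choosing a maximizing $j$, we arrive at

$$\int_{t_0+T-3/2}^{t_0+T+1/2}\|y_u\|\,dt\ge c\,k(t_0+\varepsilon)\,\Theta_{\lambda_*}(T),\qquad c=c(n,R,k)>0.\tag{3.10}$$

*Step 4: conclusion.* The choice $t_0=\varepsilon$ proves (i).

For (ii), observe that (3.9) involves the kernel only at times $t\in[0,\varepsilon)\cup[t_0,t_0+T+\frac12]$, because $\varphi$ vanishes at all other times. So (3.10) persists if the kernel is changed for other values of $t$.

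Start with $t_1=1$. Given $t_i$, use $w(t_i+T)\le e^{Ct_i}w(T)$ to choose $T_i\ge2$ such that

$$c\,k(t_i+\varepsilon)\Theta_{\lambda_*}(T_i)\ge i\,w(t_i+T_i),$$

and put $t_{i+1}=t_i+T_i+1$. The kernels constructed for $(t_0,T)=(t_i,T_i)$ have disjoint supports in $t$, and all vanish for $t<\varepsilon$. Their sum is therefore admissible and satisfies (3.10) for every $i$. This proves (ii). ∎

## 4. Optimal control problem

The solvability of (P) is governed by the number

$$L(k)=\limsup_{t\to\infty}\frac{H(t)}{(\log t)^{3/2}},\qquad H(t)=\int_0^tk(s)\,ds .$$

We call the target $y_d$ *attainable* if, for at least one initial state, some control has finite cost. This holds, for instance, when $g=0$ and $y_d\in L^2(Q)$. We denote by $J_T$ and $(\mathrm P_T)$ the functional and the problem obtained by restricting the integrals to $(0,T)$.

**Theorem 4.1.** *(i) Assume (A1)–(A4), let $y_d$ be attainable, and suppose that $\lambda^*\Lambda_\mu L(k)<\frac1{16}$. Then, for every $y_0\in L^2(\Omega)$, (P) has a solution of finite cost, and $\min(\mathrm P_T)\to\min(\mathrm P)$ as $T\to\infty$. If $T_i\to\infty$ and $u_i$ solves $(\mathrm P_{T_i})$, then a subsequence of the $u_i$, extended by zero, converges strongly in $L^2(Q_\omega)$ to a solution of (P).*

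*(ii) In the setting of Section 3, suppose that $\lambda_*L(k)>e$. Then there is an admissible kernel for which the solution of (3.1) is unbounded in $L^2(\Omega)$ for every control, and $J\equiv+\infty$ for $y_d=0$.*

The proof rests on two elementary estimates of the series (1.3).

**Lemma 4.2.** *For $t\ge2$,*

$$\Theta_\lambda(t)\le\frac2t\exp\Big(\frac32\big(3\lambda H(t)\big)^{2/3}\Big).\tag{4.1}$$

*In particular, $\Theta_\lambda\in L^2(0,\infty)$ if $\lambda L(k)<\frac1{16}$. If $\lambda L(k)>e$, then $\limsup_{t\to\infty}\Theta_\lambda(t)=\infty$.*

*Proof.* If $j$ nonnegative numbers add up to $r$, one of them is at least $r/j$. By the monotonicity of $k$,

$$k^{*j}(r)\le j\,k(r/j)H(r)^{j-1}\le j^2H(r)^j/r .$$

Hence $k_j(t)=\int_{t-1}^tk^{*j}\le\frac2t(3H(t))^j$. Now (4.1) follows from

$$\sum_j\frac{x^j}{(j!)^{3/2}}\le\Big(\sum_j\frac{x^{2j/3}}{j!}\Big)^{3/2}.$$

The square integrability follows because $\frac32(\frac3{16})^{2/3}<\frac12$.

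In the other direction, $\int_0^{jT+1}k_j\ge H(T)^j$ and $j!\le j^j$. Therefore

$$\sup_{[0,jT+1]}\Theta_\lambda\ge\frac1{jT+1}\Big(\frac{\lambda H(T)}{j^{3/2}}\Big)^j .$$

Take $j=\lfloor\log T\rfloor$. If $\lambda L(k)>e$, the right side tends to infinity along a sequence of values of $T$. Since $\Theta_\lambda$ is locally bounded, the last assertion follows. ∎

*Proof of Theorem 4.1.* (i) Apply Theorem 2.1 to a trajectory of finite cost. By Lemma 4.2, $\inf J<\infty$ for every $y_0$.

Suppose that $v_i\rightharpoonup v$ in $L^2(\omega\times(0,T))$. The functions $\int_0^te^{(t-s)\Delta}\chi_\omega(v_i-v)\,ds$ converge weakly to zero in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$, hence strongly in $C([0,T];L^2(\Omega))$. By (2.1) and Gronwall's inequality, $y_{v_i}\to y_v$ in the latter space. Thus $J_T$ is weakly lower semicontinuous. It is also coercive, so $(\mathrm P_T)$ has solutions.

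For $u_i$ as in the statement we have $J_{T_i}(u_i)\le\inf J$. A subsequence therefore converges weakly in $L^2(Q_\omega)$ to some $\bar u$. For each fixed $T$, $J_T(\bar u)\le\liminf J_{T_i}(u_i)$. Letting $T\to\infty$ gives

$$J(\bar u)\le\liminf J_{T_i}(u_i)\le\limsup J_{T_i}(u_i)\le\inf J .$$

So $\bar u$ solves (P), and the optimal values, which are nondecreasing in $T$, converge to $J(\bar u)$. The lower semicontinuity holds separately for each of the two terms of the cost, and their sum converges. Hence $\|u_i\|_{L^2(Q_\omega)}\to\|\bar u\|_{L^2(Q_\omega)}$, and the convergence is strong.

(ii) Since $L(k)>0$ and $k$ is nonincreasing, $k$ is positive everywhere. By Lemma 4.2, Theorem 3.1(ii) applies with $w=1$. ∎

**Corollary 4.3.** *Assume (A1), with $\omega$ not dense in $\Omega$. Let $\mu$ be the Lebesgue measure, let $k$ be as in (A3), and let $g=y_d=0$. The following statements are equivalent.*

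*(a) Problem (P) has a solution of finite cost for every $y_0\in L^2(\Omega)$, every $f$ satisfying (A2), and every $a$ satisfying (A3) with some multiple of $k$.*

*(b) $\int_0^tk(s)\,ds=o((\log t)^{3/2})$ as $t\to\infty$.*

*Proof.* We have $L(Ck)=CL(k)$, and neither $\lambda^*$ nor $\lambda_*$ depends on $k$. Apply Theorem 4.1 to $Ck$. ∎

For $k(t)\asymp(\log t)^q/t$ at infinity, these statements hold exactly when $q<\frac12$. The transition is abrupt. Below the threshold, (4.1) gives the decay $t^{-1+o(1)}$ for every kernel of the class. At or above it, some kernel of the class and some initial state make all controlled solutions unbounded.

**Remark 4.4.** The table of the introduction is obtained as follows. We use Stirling's formula and its consequence $\log\sum_jx^j(j!)^{-r}\sim rx^{1/r}$ as $x\to\infty$.

– For $k=\chi_{[0,h]}$, we have $k_j\le h^j$, and $k_j(t)=0$ if $j<(t-1)/h$. This gives the upper bound. For the lower bound, take $0<\varepsilon<h/2$ and $j=\lceil t/(h-\varepsilon)\rceil$. In the integral defining $k_j(t)$, restrict each variable to the interval of length $\varepsilon$ centered at $(t-\frac12)/j$. Their sum has a symmetric unimodal distribution, so $k_j(t)\ge\varepsilon^j/(1+j\varepsilon)$ for large $t$.

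– For $k=e^{-\gamma t}$, we have $k^{*j}(t)=e^{-\gamma t}t^{j-1}/(j-1)!$.

– For $k=(1+t)^{-p}$ with $p>1$, we have $k*k\le Ck$, so $k_j\le C^{j+1}k$. Moreover, $k_1\ge k$ on $[1,\infty)$.

– For $k=(1+t)^{-p}$ with $0<p<1$, the convexity of $\log k$ and the bound $k\le t^{-p}$ give

$$k(t/j)^j\frac{t^{j-1}}{(j-1)!}\le k^{*j}(t)\le\frac{\Gamma(1-p)^j\,t^{j(1-p)-1}}{\Gamma(j(1-p))}.$$

## 5. Concluding remarks

The series (1.3) describes, in the worst case, what a localized control can achieve against a memory with a given fading, and (1.4) is the resulting condition for the infinite horizon problem. The results have the following limits.

– The constants $\lambda_*$ and $\lambda^*$ are not shown to coincide. If $0<L(k)<\infty$ and $\mu$ is the Lebesgue measure, Theorem 4.1 settles small and large multiples of $k$, but does not locate the critical multiple.

– The lower bound is proved for the Lebesgue measure, and its kernels oscillate in space and time. Particular kernels, such as dissipative ones, may allow faster decay. We do not claim sharpness for a prescribed singular measure.

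– In [6] the boundary is only Lipschitz and $\omega$ is only measurable. Our proof needs a smooth boundary and an open control region. For superlinear $f$ it gives only the local statement of Corollary 2.5.

– The controls of Theorem 2.1 use the coefficients of the equation slightly ahead in time. Feedback laws and optimality conditions for (P) are not studied here.

## References

[1] V. Barbu, S.S. Rodrigues and A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier–Stokes equations. *SIAM J. Control Optim.* **49** (2011) 1454–1478.

[2] T. Breiten and K. Kunisch, Riccati-based feedback control of the monodomain equations with the FitzHugh–Nagumo model. *SIAM J. Control Optim.* **52** (2014) 4057–4081.

[3] T. Breiten, K. Kunisch and S.S. Rodrigues, Feedback stabilization to nonstationary solutions of a class of reaction diffusion equations of FitzHugh–Nagumo type. *SIAM J. Control Optim.* **55** (2017) 2684–2713.

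[4] N. Burq and I. Moyano, Propagation of smallness and control for heat equations. *J. Eur. Math. Soc.* **25** (2023) 1349–1377.

[5] E. Casas and K. Kunisch, Infinite horizon optimal control for a general class of semilinear parabolic equations. *Appl. Math. Optim.* **88** (2023) 47.

[6] E. Casas and J. Yong, Optimal control of a parabolic equation with memory. *ESAIM: COCV* **29** (2023) 23.

[7] F.W. Chaves-Silva, X. Zhang and E. Zuazua, Controllability of evolution equations with memory. *SIAM J. Control Optim.* **55** (2017) 2437–2459.

[8] T. Duyckaerts, X. Zhang and E. Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **25** (2008) 1–41.

[9] P. Erdős and T. Kővári, On the maximum modulus of entire functions. *Acta Math. Acad. Sci. Hungar.* **7** (1956) 305–317.

[10] E. Fernández-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case. *Adv. Differ. Equ.* **5** (2000) 465–514.

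[11] A.V. Fursikov and O.Yu. Imanuvilov, *Controllability of Evolution Equations.* Lecture Notes Series 34, Seoul National University (1996).

[12] S. Guerrero and O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory. *ESAIM: COCV* **19** (2013) 288–300.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators II.* Springer-Verlag, Berlin (1983).

[14] A. Khan, S. Mahajan and S.S. Rodrigues, Dynamic output-based feedback stabilizability for linear parabolic equations with memory. arXiv:2504.20235 (2025).

[15] K. Kunisch and S.S. Rodrigues, Oblique projection based stabilizing feedback for nonautonomous coupled parabolic-ODE systems. *Discrete Contin. Dyn. Syst.* **39** (2019) 6355–6389.

[16] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur. *Commun. Partial Differ. Equ.* **20** (1995) 335–356.

[17] L. Li, X. Zhou and H. Gao, The stability and exponential stabilization of the heat equation with memory. *J. Math. Anal. Appl.* **466** (2018) 199–214.

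[18] V.Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations. *Math. USSR-Sb.* **72** (1992) 343–361.

[19] I. Munteanu, Stabilization of semilinear heat equations, with fading memory, by boundary feedbacks. *J. Differ. Equ.* **259** (2015) 454–472.

[20] D.A. Souza and R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory. arXiv:2612.26463 (2026).
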